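\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\toP}{\overset{\IP}{\to}}
\newcommand{\toD}{\overset{\mathcal{D}}{\to}}

\begin{document}

\title{A short proof of asymptotic normality for local likelihood estimators in dynamic network models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the theorem of Krei{\ss}, Mammen and Polonik on the asymptotic normality of kernel-based likelihood estimators in counting process models for growing networks. The proof rests on concavity, one second moment bound and one exponential martingale. It needs only a part of the original assumptions and covers the full range of bandwidths. It also yields a correction of the bias formula, which matters for bandwidths of optimal order. An explicit example shows that this correction is necessary.
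\end{abstract}

\section{Introduction}

In this paper we revisit the asymptotic theory of Krei{\ss}, Mammen and Polonik \cite{KMP} for dynamic interaction networks. In their model every pair out of $n$ actors generates events, such as e-mails or bike rides. As long as a pair is active, the logarithm of its event rate is a linear function of covariates, with coefficients that vary in time. The coefficients at a time $t_0$ are estimated by maximizing a kernel-weighted likelihood. The main theorem of \cite{KMP} says that this estimator is asymptotically normal as $n\to\infty$, and it identifies the bias. The network may be sparse, the covariates may be unbounded, pairs may enter and leave the active set, and different pairs are only asymptotically uncorrelated. Our aim is a simple proof in this generality.

\subsection{Literature Review and Related Work}

Counting process models for network events with constant coefficients were studied by Butts \cite{Butts} and by Perry and Wolfe \cite{PW}. For kernel-weighted likelihoods in survival analysis with independent individuals, see \cite{Hjort,TZW}. The estimator of \cite{KMP} is also the subject of the thesis \cite{Thesis}. Tests for such network models are developed in \cite{Kreiss,KMP2} under further dependence conditions, and a model with node-specific coefficients is analyzed in \cite{Chen}. Our point of comparison is the proof in Section 4 of \cite{KMP}; we know of no shorter one. All references to \cite{KMP} are to its arXiv version.

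The general tools used below are classical. That concavity gives consistency and a limit law in one step is the theme of Hjort and Pollard \cite{HP}; see also \cite{AG}. Our Lemma \ref{lem:max} is a form of this principle, and its proof is the comparison on a small sphere familiar from generalized linear models \cite{FK}. Lemma \ref{lem:clt} uses the standard method of stochastic exponentials, cf.\ Chapter VIII of \cite{JS}. From \cite{KMP} we take the smoothed parameter $\theta_{0,n}$, the splitting of pairs according to their state at $t_0$, and the sorting of couples of pairs by the number of common vertices. All three are already built into the assumptions. No result of \cite{KMP} is used.

\subsection{Our Work}

The proof in \cite{KMP} leads from the true parameter to the estimator through two intermediate points, one deterministic and one random. Each of the three steps has its own existence argument, consistency argument and expansion. Altogether it uses ten auxiliary statements, two applications of the Newton--Kantorovich theorem, and Rebolledo's central limit theorem. We make three simplifications.

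First, the local likelihood and its population version are both of the form ``linear function minus Laplace transform of a measure''. One elementary lemma about such functions gives existence, uniqueness and the expansion of both maximizers. The random intermediate point, the Newton--Kantorovich theorem and all separate consistency proofs disappear.

Second, we separate the pairs that are inactive at $t_0$ from the others once and for all. Their total weight is of the order of the bandwidth, so first moments suffice for them. For the remaining pairs a single second moment bound serves the Hessian, the variance of the score and the drift of the score. A positivity argument reduces the law of large numbers to a one-sided estimate for disjoint pairs.

Third, one envelope function controls the Taylor remainders and the third moments of the jumps. The normal limit then follows from a direct computation of the characteristic function. Apart from L\'evy's continuity theorem and elementary facts, we only use that the integral of a locally bounded predictable process with respect to a local martingale is a local martingale.

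The bias formula printed in \cite{KMP} contains two sign errors and lacks a matrix factor. We prove the theorem with the correct formula, and the printed statement follows whenever the bias is negligible. In Section \ref{sec:model} we state the model, the assumptions and the theorem. Section \ref{sec:example} shows by an example that the printed formula cannot be kept in general. The proof is given in Section \ref{sec:proof}.

\section{Link-based dynamic models}
\label{sec:model}

\subsection{Estimation in time-varying coefficient models}

Let $L_n$ be the set of all pairs of distinct vertices from $\{1,\dots,n\}$, unordered for undirected networks and ordered for directed ones. We denote pairs by $a,b$, and we call them disjoint if they have no vertex in common. Sums over $a$ or $b$ run over $L_n$, and the index $n$ is dropped from the processes.

We observe a multivariate counting process $(N_a)_{a\in L_n}$ on $[0,T]$ in the sense of \cite{ABGK}. In particular, the filtration satisfies the usual conditions and no two components jump simultaneously. We also observe predictable covariates $X_a(t)\in\IR^q$ and predictable activity indicators $C_a(t)\in\{0,1\}$. The intensity of $N_a$ is
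\[
\lambda_a(t)=C_a(t)\exp\big(\theta_0(t)^\top X_a(t)\big),
\]
so that $M_a(t):=N_a(t)-\int_0^t\lambda_a(s)\dd s$ is a local martingale. Fix $t_0\in(0,T)$. For a kernel $K$ and a bandwidth $h=h_n$, the local log-likelihood is
\begin{equation}\label{eq:lik}
\ell_T(\theta,t_0)=\sum_a\int_0^T\frac1hK\Big(\frac{s-t_0}h\Big)\Big[\theta^\top X_a(s)\dd N_a(s)-C_a(s)e^{\theta^\top X_a(s)}\dd s\Big].
\end{equation}
We abbreviate
\begin{gather*}
\theta_*:=\theta_0(t_0),\qquad s_u:=t_0+uh,\qquad U_h:=[t_0-h,t_0+h],\qquad \kappa:=\int K(u)^2\dd u,\\
p_n:=\IP(C_a(t_0)=1),\qquad l_n:=|L_n|\,p_n,\qquad D(\theta,y):=yy^\top e^{\theta^\top y}.
\end{gather*}
Thus $l_n$ is the expected size of the set $L_n(t_0)$ of pairs that are active at $t_0$. The variables $u,u'$ range over $[-1,1]$. Vectors and matrices carry the Euclidean (Frobenius) norm and inner product.

\subsection{Assumptions}

We keep the labels of \cite{KMP}, but list only those parts of the assumptions that we need. As in \cite{KMP}, a condition on a generic pair, or couple of pairs, is meant to hold uniformly over all of them. Conditioning on a null event imposes no restriction.

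{\bf (A1) Exchangeability}\\
{\em For $s\in U_h$, the law of $(C_a(s),X_a(s))$ is the same for all $a$. Given $C_a(s)=1$, the vector $X_a(s)$ has a density $f_s$ with respect to a measure $\mu$, and this conditional law does not depend on $n$.}

{\bf (A2) Kernel and Bandwidth}\\
{\em $K\ge0$ is bounded and vanishes outside $[-1,1]$, with $\int K(u)\dd u=1$ and $\int uK(u)\dd u=0$. Moreover, $h\to0$, $l_nh\to\infty$ and $l_nh^5=O(1)$.}

{\bf (A3) Smoothness of Parameter}\\
{\em $\theta_0$ is of class $C^2$ near $t_0$, and $\theta_*$ is an interior point of the parameter space $\Theta\subseteq\IR^q$.}

{\bf (A4) Moment Conditions}\\
{\em The map $s\mapsto f_s(y)$ is of class $C^2$ for $\mu$-almost every $y$. For some bounded, open, convex sets $U\ni t_0$ and $V\ni\theta_*$ with $V\subseteq\Theta$, for $\tau:=\sup_{\theta\in V}\|\theta\|$, and for all $a,b$,
\begin{gather}
\int\sup_{s\in U}\Big\{(1+\|y\|^3)f_s(y)+(1+\|y\|^2)|\partial_sf_s(y)|+(1+\|y\|)|\partial_{s^2}f_s(y)|\Big\}e^{\tau\|y\|}\dd\mu(y)<\infty,\label{a41}\\
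\sup_{s,t\in U_h}\IE\Big(\|X_a(s)\|^2\|X_b(t)\|^2e^{\tau\|X_a(s)\|+\tau\|X_b(t)\|}\,\Big|\,C_a(t_0)=C_b(t_0)=1\Big)=O(1),\label{a42}\\
\sup_{s\in U_h}\IE\Big(\|X_a(s)\|^3e^{\tau\|X_a(s)\|}\,\Big|\,C_a(s)=1,\ C_a(t_0)=0\Big)=O(1).\label{a43}
\end{gather}}

{\bf (A5) Identifiability}\\
{\em The law $f_{t_0}\dd\mu$ is not concentrated on a proper linear subspace of $\IR^q$.}

{\bf (A6) Asymptotic Uncorrelatedness I}\\
{\em Let $A_{ab}(u,u'):=p_n^{-2}\,\IP(C_a(s_u)=C_b(s_{u'})=1)$. For $w=K$ and for $w=K^2/\kappa$,
\begin{gather}
p_n^{-1}\int w(u)\,\IP(C_a(s_u)=1)\dd u\to1,\label{a61}\\
\iint w(u)w(u')A_{ab}(u,u')\dd u\dd u'\to1\quad\text{if $a,b$ are disjoint},\label{a62}\\
p_n^{-1}\int K(u)\,\IP(C_a(t_0)=0,\ C_a(s_u)=1)\dd u=O(h),\label{a63}\\
A_{ab}(0,0)=O(1)\quad\text{if $a,b$ share at most one vertex}.\label{a64}
\end{gather}}

For the last assumption, put
\[
g(\theta,s):=\int\Big(\theta^\top y\,e^{\theta_0(s)^\top y}-e^{\theta^\top y}\Big)f_s(y)\dd\mu(y),\qquad \Sigma:=-\partial_{\theta^2}g(\theta_*,t_0).
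\]
Let $\theta_{0,n}$ be the maximizer of $G_n(\theta):=\int K(u)g(\theta,s_u)\dd u$. We shall see, without using (A7), that it exists and is unique for large $n$. Finally, let
\[
r_a(s):=C_a(s)X_a(s)\Big(e^{\theta_0(s)^\top X_a(s)}-e^{\theta_{0,n}^\top X_a(s)}\Big)-\partial_\theta g(\theta_{0,n},s).
\]

{\bf (A7) Asymptotic Uncorrelatedness II}\\
{\em The matrix
\[
f_{n,1}(u,u'):=\IE\big(D(\theta_*,X_a(s_u))\,D(\theta_*,X_b(s_{u'}))\,\big|\,C_a(s_u)=C_b(s_{u'})=1\big)
\]
is the same for all disjoint $a,b$, and for such $a,b$,
\begin{gather}
f_{n,1}(u,u')\to\Sigma^2\quad\text{for each }(u,u'),\label{a71}\\
\iint K(u)K(u')\,\IE\big(r_a(s_u)^\top r_b(s_{u'})\,\big|\,C_a(t_0)=C_b(t_0)=1\big)\dd u\dd u'=o\big((l_nh)^{-1}\big).\label{a72}
\end{gather}}

\subsection{The main asymptotic result}

The bias involves the following two vectors, which are defined exactly as in \cite{KMP}:
\begin{align*}
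v&:=\int K(u)u^2\dd u\cdot\partial_\theta\partial_{t^2}g(\theta_*,t_0),\\
B_n&:=\frac1{l_n}\sum_a\int_0^T\frac1hK\Big(\frac{s-t_0}h\Big)\frac{(1-C_a(t_0))C_a(s)}h\,D(\theta_0(s),X_a(s))\,\theta_0'(t_0)\,\frac{t_0-s}h\dd s.
\end{align*}

\begin{theorem}\label{thm:main}
Assume (A1)--(A7). On an event whose probability tends to one, $\ell_T(\cdot,t_0)$ has a unique maximizer $\hat\theta_n(t_0)$, which lies in $V$ and solves $\partial_\theta\ell_T(\theta,t_0)=0$. We have $B_n=O_P(1)$ and
\begin{equation}\label{eq:main}
\sqrt{l_nh}\,\Big(\hat\theta_n(t_0)-\theta_0(t_0)-h^2\Sigma^{-1}\big(\tfrac12v-B_n\big)\Big)\toD N\big(0,\kappa\Sigma^{-1}\big).
\end{equation}
The same holds with $|L_n(t_0)|$ in place of $l_n$, provided that $|L_n(t_0)|/l_n\toP1$.
\end{theorem}

This is Theorem 2.1 of \cite{KMP}, except that the bias is printed there as
\begin{equation}\label{eq:printed}
h^2\big(-\tfrac12\Sigma^{-1}v+B_n\big)\qquad\text{instead of}\qquad h^2\Sigma^{-1}\big(\tfrac12v-B_n\big).
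\end{equation}
If $l_nh^5\to0$, both expressions are $o_P((l_nh)^{-1/2})$, and the two statements are equivalent. If $l_nh^5$ does not tend to zero, the printed statement can fail, as the next section shows.

\begin{remark}
The following assumptions of \cite{KMP} have been dropped: the conditions on the two-time densities $f_{s,t}$ in (A1) and (A4); the condition in (A4) with fourth moments and a supremum inside the expectation; the analogues of \eqref{a62} and \eqref{a71} for pairs with common vertices; and \eqref{a71} along arbitrary sequences $\theta_n\to\theta_*$.
\end{remark}

\section{An example for the bias}
\label{sec:example}

Here we compute the limit law directly in a model with an intercept only. Nothing in this section is needed for the proof of Theorem \ref{thm:main}.

Let $T=1$, $t_0=\frac12$, $\Theta=\IR$, $X_a\equiv1$, $K=\frac12\Ind_{[-1,1]}$ and $h=l_n^{-1/5}$. For $\sigma>0$ and $\alpha,\beta\in[0,1]$ put
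\[
e^{\theta_0(t)}=\sigma\big(1+\alpha(t-t_0)+\beta(t-t_0)^2\big),\qquad C_a(t)=\Ind\big(2W_a\le1+(t-t_0)_+\big).
\]
The $W_a$ are independent, uniform on $[0,1]$ and known at time $0$. Given the $W_a$, the $N_a$ are independent Poisson processes with intensities $\lambda_a$. We have $p_n=\frac12$ and $g(\theta,t)=\theta e^{\theta_0(t)}-e^\theta$, hence $\Sigma=\sigma$ and $v=2\sigma\beta/3$. Assumptions (A1)--(A6) and \eqref{a71} are immediate from independence and $X_a\equiv1$. A pair that is active at $t_0$ is active at all times, and then $r_a\equiv0$. So \eqref{a72} holds as well.

Let $\pi_n(u):=l_n^{-1}\sum_aC_a(s_u)$. Then $\pi_n(0)\toP1$, and $\pi_n(u)-\pi_n(0)$ has mean $hu_+$ and variance at most $h/l_n=o(h^2)$. Since $\int K(u)uu_+\dd u=\frac16$, this gives $B_n\toP-\sigma\alpha/6$. By \eqref{eq:lik}, $\exp\hat\theta_n(t_0)$ is the number of events in $U_h$ divided by $2l_nh\int K(u)\pi_n(u)\dd u$. Given the $W_a$, the quantity $\exp(\hat\theta_n(t_0)-\theta_*)$ is therefore a multiple of a Poisson variable, with variance $(1+o_P(1))/(2\sigma l_nh)$ and mean
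\[
1+\frac{\int K(u)\pi_n(u)(\alpha hu+\beta h^2u^2)\dd u}{\int K(u)\pi_n(u)\dd u}=1+h^2\Big(\frac\alpha6+\frac\beta3\Big)+o_P(h^2).
\]
As $h^2\sqrt{l_nh}=1$, the normal approximation of the Poisson law yields
\[
\sqrt{l_nh}\,\big(\hat\theta_n(t_0)-\theta_*\big)\toD N\Big(\frac\alpha6+\frac\beta3,\ \frac1{2\sigma}\Big).
\]
This agrees with \eqref{eq:main}. The first expression in \eqref{eq:printed} would give the mean $-\sigma\alpha/6-\beta/3$. Hence both signs have to be changed, and the factor $\Sigma^{-1}$ in front of $B_n$ is needed.

The discrepancy comes from three algebraic slips in Section 4 of \cite{KMP}. The Hessian enters the expansion of $\theta_{0,n}$ with the wrong sign, $s-t_0$ turns into $t_0-s$ in the derivation of $B_n$, and the inverse Hessian is left out in passing from the drift of the score to its root.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Shrink $U$ so that $\theta_0$ maps $U$ into $V$ and has two bounded continuous derivatives there, and let $n$ be so large that $U_h\subseteq U\subseteq[0,T]$. The letter $c$ denotes positive constants that do not depend on $n,a,b,u,u',y$. We define two measures on $[-1,1]\times\IR^q$ through their integrals of functions $\phi(u,y)$:
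\[
\nu_n[\phi]:=\frac1{l_n}\sum_a\int K(u)C_a(s_u)\phi(u,X_a(s_u))\dd u,\qquad
\bar\nu_n[\phi]:=\iint K(u)\phi(u,y)f_{s_u}(y)\dd\mu(y)\dd u.
\]
Write $\nu_n=\nu_n^0+\nu_n^1$, where $\nu_n^j$ collects the pairs with $C_a(t_0)=j$. By (A1),
\begin{equation}\label{eq:mean}
\IE\,\nu_n[\phi]=\int K(u)\frac{\IP(C_a(s_u)=1)}{p_n}\int\phi(u,y)f_{s_u}(y)\dd\mu(y)\dd u.
\end{equation}
Our envelope is $\Psi(y):=(1+\|y\|^3)e^{\tau\|y\|}$. For $\theta,\theta'\in V$,
\begin{equation}\label{eq:lip}
\|D(\theta,y)\|\le\|y\|^2e^{\tau\|y\|}\le\Psi(y),\qquad\|D(\theta,y)-D(\theta',y)\|\le\Psi(y)\|\theta-\theta'\|.
\end{equation}
Furthermore,
\begin{equation}\label{eq:env}
\bar\nu_n[\Psi]=O(1),\qquad\IE\,\nu_n[\Psi]=O(1),\qquad\IE\,\nu_n^0[\Psi]=O(h).
\end{equation}
The first two bounds follow from \eqref{a41}, \eqref{eq:mean} and \eqref{a61}. The third follows from \eqref{a43} and \eqref{a63}, since $\Psi(y)\le e^\tau+2\|y\|^3e^{\tau\|y\|}$. Finally, \eqref{a41} and dominated convergence give
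\begin{equation}\label{eq:cont}
\int D(\theta_*,y)f_s(y)\dd\mu(y)\to\int D(\theta_*,y)f_{t_0}(y)\dd\mu(y)=\Sigma\qquad\text{as }s\to t_0,
\end{equation}
and $\Sigma$ is positive definite by (A5).

The first lemma will be applied both to $\bar\nu_n$ and to $\nu_n$.

\begin{lemma}\label{lem:max}
Let $F_n(\theta)=\theta^\top\eta_n-m_n[e^{\theta^\top y}]$, with random vectors $\eta_n$ and random measures $m_n$ such that $m_n[\Psi]=O_P(1)$ and $m_n[D(\theta_*,y)]\toP\Sigma$. Suppose that $\theta_n\to\theta_*$ and $F_n'(\theta_n)=O_P(\delta_n)$, where $0<\delta_n\to0$. Then, with probability tending to one, $F_n$ has a unique maximizer $\vartheta_n$ over $\IR^q$. It lies in $V$, it is a root of $F_n'$, and
\[
\vartheta_n=\theta_n+\Sigma^{-1}F_n'(\theta_n)+o_P(\delta_n).
\]
\end{lemma}

\begin{proof}
We may assume $m_n[\Psi]<\infty$. Then $F_n:\IR^q\to[-\infty,\infty)$ is concave, and on $V$ it is of class $C^2$ with $F_n''(\theta)=-m_n[D(\theta,y)]$. The closed ball of radius $\sqrt{\delta_n}$ around $\theta_n$ lies in $V$ for large $n$, and by \eqref{eq:lip} we have $F_n''=-\Sigma+o_P(1)$ uniformly on it. Uniformly on its boundary, Taylor's formula gives
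\[
F_n(\theta)-F_n(\theta_n)\le O_P(\delta_n^{3/2})-(c-o_P(1))\,\delta_n.
\]
So, with probability tending to one, $F_n$ has a local maximizer $\vartheta_n$ inside the ball, with negative definite Hessian. By concavity it is the only global maximizer. Integrating $F_n''$ from $\theta_n$ to $\vartheta_n$ gives $0=F_n'(\vartheta_n)=F_n'(\theta_n)-(\Sigma+o_P(1))(\vartheta_n-\theta_n)$, and the expansion follows.
\end{proof}

The second lemma says that only disjoint pairs matter for second moments under $\nu_n^1$.

\begin{lemma}\label{lem:second}
Let $\phi_n$ be vector or matrix valued with $\|\phi_n(u,y)\|\le c\|y\|^2e^{\tau\|y\|}$. Put
\[
\xi_a(u):=C_a(t_0)C_a(s_u)\phi_n(u,X_a(s_u)),\qquad\Gamma_{ab}(u,u'):=p_n^{-2}\,\IE\langle\xi_a(u),\xi_b(u')\rangle,
\]
and $I_{ab}:=\iint K(u)K(u')\Gamma_{ab}(u,u')\dd u\dd u'$. Then $|\Gamma_{ab}|\le c$ for disjoint $a,b$, and
\[
\IE\|\nu_n^1[\phi_n]\|^2\le\max_{a,b\text{ disjoint}}|I_{ab}|+O(l_n^{-1/2}).
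\]
\end{lemma}

\begin{proof}
The left hand side equals $|L_n|^{-2}\sum_{a,b}I_{ab}$, and $|\Gamma_{ab}|\le cA_{ab}(0,0)$ by \eqref{a42}. This bound is $O(1)$ by \eqref{a64} if $a,b$ share at most one vertex, and it is at most $c/p_n$ in any case. A fraction $O(1/n)$ of all couples $(a,b)$ share one vertex, and a fraction of at most $2/|L_n|$ share two. Together they contribute $O(1/n+1/l_n)$, which is $O(l_n^{-1/2})$ because $1\le l_n\le n^2$ for large $n$.
\end{proof}

\begin{lemma}\label{lem:lln}
For $k\equiv1$ and for $k=K/\kappa$, we have $\nu_n[k(u)D(\theta_*,y)]\toP\Sigma$.
\end{lemma}

\begin{proof}
Let $\phi(u,y):=k(u)D(\theta_*,y)$ and $w:=kK$. By \eqref{eq:mean}, \eqref{eq:cont} and \eqref{a61}, $\IE\,\nu_n[\phi]\to\Sigma$. By \eqref{eq:env}, $\IE\|\nu_n^0[\phi]\|\to0$. Hence $S_n:=\nu_n^1[\phi]$ satisfies $\IE S_n\to\Sigma$, and
\[
\IE\|S_n-\Sigma\|^2=\IE\|S_n\|^2-\tr\Sigma^2+o(1).
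\]
It thus suffices to show that $\limsup\IE\|S_n\|^2\le z$ for every $z>\tr\Sigma^2$.

We apply Lemma \ref{lem:second} to $\phi$. Let $a,b$ be disjoint. The inner product $\langle D(\theta_*,y),D(\theta_*,y')\rangle=(y^\top y')^2e^{\theta_*^\top(y+y')}$ is nonnegative. Removing the factor $C_a(t_0)C_b(t_0)$ can therefore only increase $\Gamma_{ab}$, that is,
\[
0\le\Gamma_{ab}(u,u')\le k(u)k(u')A_{ab}(u,u')\tr f_{n,1}(u,u').
\]
Use this bound where $\tr f_{n,1}\le z$, and use $\Gamma_{ab}\le c$ elsewhere. Then
\[
0\le I_{ab}\le z\iint w(u)w(u')A_{ab}(u,u')\dd u\dd u'+c\iint\Ind\big(\tr f_{n,1}(u,u')>z\big)\dd u\dd u'.
\]
The right hand side tends to $z$, by \eqref{a62}, \eqref{a71} and bounded convergence.
\end{proof}

\begin{lemma}\label{lem:clt}
We have
\[
Z_n:=\frac1{\sqrt{l_nh}}\sum_a\int_0^TK\Big(\frac{s-t_0}h\Big)X_a(s)\dd M_a(s)\toD N(0,\kappa\Sigma).
\]
\end{lemma}

\begin{proof}
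Fix $x\in\IR^q$. Let $\omega:=\kappa\,x^\top\Sigma x$ and $H_a(s):=(l_nh)^{-1/2}K(\frac{s-t_0}h)\,x^\top X_a(s)$, and put
\[
Y_t:=\sum_a\int_0^tH_a\dd M_a,\qquad Q_t:=\sum_a\int_0^tH_a^2\lambda_a\dd s,\qquad R_t:=\sum_a\int_0^t(e^{\ii H_a}-1-\ii H_a)\lambda_a\dd s.
\]
Then $Y_T=x^\top Z_n$ and $|R_t|\le Q_t/2$. By Lemma \ref{lem:lln}, \eqref{eq:lip} and \eqref{eq:env},
\begin{gather*}
Q_T=x^\top\nu_n[K(u)D(\theta_0(s_u),y)]\,x\toP\omega,\\
|R_T+\tfrac12Q_T|\le\sum_a\int_0^T|H_a|^3\lambda_a\dd s\le\frac{c\,\nu_n[\Psi]}{\sqrt{l_nh}}\toP0.
\end{gather*}
The process $\mathcal E_t:=\exp(\ii Y_t-R_t)$ is multiplied by $e^{\ii H_a}$ at a jump of $N_a$, and between jumps its logarithmic derivative is $-\sum_a(e^{\ii H_a}-1)\lambda_a$. As there are no simultaneous jumps, $\mathrm d\mathcal E_t=\mathcal E_{t-}\sum_a(e^{\ii H_a(t)}-1)\dd M_a(t)$, so $\mathcal E$ is a local martingale.

Stop it at $\rho:=T\wedge\inf\{t:Q_t\ge\omega+1\}$. Since $Q$ is continuous, the stopped process is bounded by $e^{(\omega+1)/2}$, and hence $\IE\,\mathcal E_\rho=1$. Since $\IP(\rho=T)\to1$ and $R_T\toP-\omega/2$, the bounded variables $\mathcal E_\rho-e^{\ii Y_T+\omega/2}$ tend to zero in probability. Taking expectations gives $\IE\,e^{\ii x^\top Z_n}\to e^{-\omega/2}$.
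\end{proof}

{\sc Proof of Theorem \ref{thm:main}.}

{\em Step 1: The smoothed parameter.} We have $G_n(\theta)=\theta^\top\bar\nu_n[ye^{\theta_0(s_u)^\top y}]-\bar\nu_n[e^{\theta^\top y}]$. The function
\[
s\mapsto\partial_\theta g(\theta_*,s)=\int y\big(e^{\theta_0(s)^\top y}-e^{\theta_*^\top y}\big)f_s(y)\dd\mu(y)
\]
vanishes at $t_0$. By \eqref{a41} we may differentiate under the integral, so it is of class $C^2$ on $U$, with second derivative $\partial_\theta\partial_{t^2}g(\theta_*,s)$. Since $\int uK(u)\dd u=0$, Taylor's formula gives $G_n'(\theta_*)=\frac12h^2v+o(h^2)$. By \eqref{eq:env} and \eqref{eq:cont}, Lemma \ref{lem:max} applies to the nonrandom function $G_n$, with $\theta_n=\theta_*$ and $\delta_n=h^2$. Thus $\theta_{0,n}\in V$ is well defined for large $n$, and
\begin{equation}\label{eq:theta0n}
\theta_{0,n}=\theta_*+\tfrac12h^2\Sigma^{-1}v+o(h^2),\qquad\int K(u)\,\partial_\theta g(\theta_{0,n},s_u)\dd u=0.
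\end{equation}

{\em Step 2: The score at $\theta_{0,n}$.} Inserting $\mathrm dN_a=\mathrm dM_a+\lambda_a\dd s$ into \eqref{eq:lik} gives
\[
F_n(\theta):=\frac{\ell_T(\theta,t_0)}{l_n}=\theta^\top\Big(\frac{Z_n}{\sqrt{l_nh}}+\nu_n[ye^{\theta_0(s_u)^\top y}]\Big)-\nu_n[e^{\theta^\top y}].
\]
With $\Delta_n(u,y):=y\big(e^{\theta_0(s_u)^\top y}-e^{\theta_{0,n}^\top y}\big)$, we obtain
\begin{equation}\label{eq:score}
F_n'(\theta_{0,n})=\frac{Z_n}{\sqrt{l_nh}}+\nu_n^0[\Delta_n]+\nu_n^1[\Delta_n].
\end{equation}
By \eqref{eq:theta0n}, $\theta_0(s_u)-\theta_{0,n}=hu\,\theta_0'(t_0)+O(h^2)$ uniformly in $u$. As $D(\theta,y)$ is the derivative of $\theta\mapsto ye^{\theta^\top y}$, the bounds \eqref{eq:lip} give
\begin{equation}\label{eq:delta}
\big\|\Delta_n(u,y)-hu\,D(\theta_0(s_u),y)\theta_0'(t_0)\big\|\le ch^2\Psi(y),\qquad\|\Delta_n(u,y)\|\le ch\|y\|^2e^{\tau\|y\|}.
\end{equation}

Consider first the pairs that are inactive at $t_0$. In the present notation, $B_n=-h^{-1}\nu_n^0[uD(\theta_0(s_u),y)]\,\theta_0'(t_0)$. Hence \eqref{eq:env} and the first part of \eqref{eq:delta} show that
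\begin{equation}\label{eq:new}
B_n=O_P(1),\qquad\nu_n^0[\Delta_n]=-h^2B_n+O_P(h^3).
\end{equation}

For the pairs that are active at $t_0$, the second part of \eqref{eq:delta} allows us to apply Lemma \ref{lem:second} to $\phi_n=\Delta_n/h$. The second part of \eqref{eq:theta0n} gives
\[
\int K(u)\xi_a(u)\dd u=h^{-1}C_a(t_0)\int K(u)r_a(s_u)\dd u.
\]
By Fubini's theorem, which \eqref{a42} justifies, $I_{ab}$ is therefore $h^{-2}A_{ab}(0,0)$ times the left hand side of \eqref{a72}. For disjoint $a,b$ this is $o((l_nh^3)^{-1})$, by \eqref{a64} and \eqref{a72}. Consequently,
\begin{equation}\label{eq:old}
l_nh\,\IE\|\nu_n^1[\Delta_n]\|^2=o(1)+O\big(\sqrt{l_nh^6}\big)=o(1).
\end{equation}

{\em Step 3: Conclusion.} Let $\delta_n:=(l_nh)^{-1/2}$. By (A2), $\delta_n\to0$ and $h^2=O(\delta_n)$. From \eqref{eq:score}, \eqref{eq:new}, \eqref{eq:old} and Lemma \ref{lem:clt} we get
\[
F_n'(\theta_{0,n})=\delta_nZ_n-h^2B_n+o_P(\delta_n)=O_P(\delta_n).
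\]
By \eqref{eq:env} and Lemma \ref{lem:lln}, we may apply Lemma \ref{lem:max} with $m_n=\nu_n$ and $\theta_n=\theta_{0,n}$. It provides the maximizer and root $\hat\theta_n(t_0)$, and together with \eqref{eq:theta0n} it gives
\[
\hat\theta_n(t_0)=\theta_*+h^2\Sigma^{-1}\big(\tfrac12v-B_n\big)+\delta_n\Sigma^{-1}Z_n+o_P(\delta_n).
\]
Now \eqref{eq:main} follows from Lemma \ref{lem:clt}. If $|L_n(t_0)|/l_n\toP1$, then replacing $l_n$ by $|L_n(t_0)|$ multiplies $\sqrt{l_nh}$ and $B_n$ by factors $1+o_P(1)$. Since $h^2B_n=O_P(\delta_n)$, the limit is unchanged.\qed

\end{document}
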